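# What Prices Reveal While Rational Expectations Are Being Learned

Claude

*Autonomous unpublished manuscript*

In Jordan's finite state model, traders learn the expectations that would be rational if everyone had finished learning. This paper asks whether those expectations are rational for the prices that learning itself generates. Suppose that prices depend smoothly on expectations, that each informed trader's expectations move prices (with a sign condition for traders who have just two signals), and that initial estimates are asymptotically equivalent to sample frequencies. Then sampling errors make the first price of each period fully revealing in the limit, in probability, even if the equilibrium being learned reveals nothing. We then ask whether another scheme can learn Jordan's equilibrium and be rational along its own path in every smooth environment satisfying a maximal rank condition. With one informed trader, it can if there are at least as many future states as commodities. If there are fewer, or if two traders are informed, there are signal spaces on which no scheme can, even among quasi-linear economies with unique equilibria. *Journal of Economic Literature* Classification Numbers: D51, D82, D83, D84.

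## 1. INTRODUCTION

A rational expectation is the objective distribution of future events given everything a trader has observed. When such expectations have to be learned, two objective distributions are in play. One belongs to the economy in which learning is complete. The other belongs to the economy the trader actually inhabits, where prices depend on everyone's current estimates. If the estimates converge, it is tempting to identify the two in the limit. But the information in a price is not a continuous function of the price, so the identification needs an argument.

Much of the learning literature, including Bray [2] and Blume and Easley [1], studies convergence to the first distribution. The rational learning of Bray and Kreps [3] uses the second by construction, since traders know how prices are generated for each value of an unknown parameter. Jordan [9] obtains a general convergence theorem for traders who know nothing of their environment. He uses the adjustment process of [8], in which each period has several stages and traders condition on the prices of earlier stages. His traders estimate by conditional frequencies, treating two prices as equal when they are close. Under a Lipschitz condition, their estimates converge to the expectations of the equilibrium process, whether or not that process reveals all private information.

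The present paper asks whether these estimates also approach the second distribution, and, if not, whether any estimates could approach both. To our knowledge the question has not been raised. We call a scheme *successful* if it approaches the first distribution and *rational* if it approaches the second.

Our first result (Section 4) concerns schemes whose initial estimates are asymptotically equivalent to sample frequencies, as Jordan's are. Under smoothness and a mild nondegeneracy condition, the first price of the period comes to reveal the full information distribution of the future state. The reason is a difference of scales. In period $t$, sampling errors separate the prices of two states that the equilibrium pools by about $t^{-1/2}$, while each price moves by only about $1/t$ per period. An observer can follow the separate prices without knowing anything about the economy. In these environments, therefore, Jordan's expectations are rational only where they coincide with full information expectations.

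Our second result (Section 5) concerns all schemes, including those that randomize and experiment. We restrict attention to smooth environments in which each informed trader's expectations have an effect of maximal rank on prices. If one trader is informed and there are at least as many future states as commodities, a single scheme is successful and rational throughout this class. Neither hypothesis can be removed. Our counterexamples use quasi-linear utilities, which Jordan's strict concavity assumption excludes.

The closest earlier results are static. Radner [12] showed that full revelation is generic with finitely many signals. Geanakoplos and Polemarchakis [5] showed that exchanging posteriors generically pools information, and gave a parity example in which it does not. Later work obtains aggregation by restricting the information structure or the security traded [6, 10, 11]. Here the environment is fixed, and may be one of the exceptional ones. Learning supplies a perturbation, but that perturbation is unknown, changes every period, and tends to zero.

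The idea that a negligible perturbation of a real action can carry information is familiar in decentralized control [13], where the encoding is deliberate. A conflict between optimizing and learning to predict was found in repeated games by Foster and Young [4], through a different mechanism. Our notion of rationality is a version of weak merging [7].

Section 2 gives the model and Section 3 an example. Section 6 lists some open questions.

## 2. THE MODEL

**2.1. DEFINITIONS.** There are $N$ traders and $M=m+1\ge2$ commodities. The last commodity is the numeraire, so a price vector lies in $\mathbb R^m_{++}$. The set of future states is $\Sigma=\{0,\dots,K\}$, with $K\ge1$. The set $\Phi$ of distributions on $\Sigma$ is identified with a subset of $\mathbb R^K$ through the coordinates $\phi(1),\dots,\phi(K)$. Unit vectors are written $\iota_k$.

Trader $i$ observes a signal $s^i$ in a finite set $S^i$, and the signal specifies his endowment. He is *informed* if $\#S^i\ge2$. Let $S=\prod_iS^i$. An *environment* consists of

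- a distribution $\pi$ with full support on $S\times\Sigma$;
- utilities $v^i(\cdot,\sigma)$ on $\mathbb R^M_+$ that are continuous, strictly increasing and concave;
- a Borel selection $w(s,\phi^1,\dots,\phi^N)$ of a Walrasian price for the economy with the endowments given by $s$ and the utilities $\sum_\sigma\phi^i(\sigma)v^i(\cdot,\sigma)$.

Each period has a fixed finite number $L\ge2$ of stages. Let $\phi^i_a(s)$ be the distribution of $\sigma$ given $s^i,f_1(s),\dots,f_a(s)$, where
$$f_{a+1}(s)=w\big(s,(\phi^i_a(s))_i\big),\qquad 0\le a<L .$$
This is the equilibrium process of [8, 9]; it reaches its terminal price if $L\ge N\,\#S$. Write $\phi^*(s)=\pi(\cdot\mid s)$ for the full information distribution.

**2.2. Axiom D.** *For each $s$ and $a<L$, the function $w(s,\cdot)$ is $C^2$ near $(\phi^i_a(s))_i$.*

Let $D^i_a(s)$ denote its $m\times K$ derivative there with respect to $\phi^i$. An environment is *responsive* if it satisfies Axiom D and $D^i_a(s)$ has rank $\min(m,K)$ for all $s$, all $a<L$ and all informed $i$.

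**2.3. Estimation Schemes.** In each period $t$, a pair $(s_t,\sigma_t)$ is drawn independently from $\pi$. At the outset trader $i$ may observe a random seed. The seeds take values in standard Borel spaces, may be correlated across traders, and are independent of the draws. Let $\mathcal I^i_{at}$ be the field generated by trader $i$'s seed, his past data $(s^i_\tau,p_{1\tau},\dots,p_{L\tau},\sigma_\tau)_{\tau<t}$, and his current data $(s^i_t,p_{1t},\dots,p_{at})$.

An *estimation scheme* specifies the joint law of the seeds and, for $0\le a\le L$, estimates $e^i_{at}\in\Phi$ as Borel functions of these observations. It may depend on $S$ and $\Sigma$ but not on the environment. Prices are
$$p_{a+1,t}=w\big(s_t,(e^i_{at})_i\big).$$
The objective conditional distribution of $\sigma_t$ given $\mathcal I^i_{at}$ is
$$\psi^i_{at}=E[\phi^*(s_t)\mid\mathcal I^i_{at}].\tag{1}$$

In a given environment, the scheme is

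- *successful* if $e^i_{at}-\phi^i_a(s_t)\to0$ in probability for all $i,a$, and *successful a.s.* if this holds almost surely;
- *rational* if $e^i_{at}-\psi^i_{at}\to0$ in probability for all $i,a$.

**2.4. Remarks.** These schemes include Jordan's, which use neither seeds nor past prices from later stages. In the scheme he constructs, $e^i_{at}$ is the frequency distribution of $\sigma_\tau$ over those $\tau<t$ for which
$$s^i_\tau=s^i_t\quad\text{and}\quad\|p_{a'\tau}-p_{a't}\|<\varepsilon_\tau\ \text{ for all }1\le a'\le a,\tag{2}$$
where $\varepsilon_\tau=[(\log\log\tau)/\tau]^{1/3}$. Frequencies over empty sets are arbitrary, and finitely many initial dates may be ignored. By [9, Proposition 4.3], this scheme is successful a.s. under a Lipschitz condition on $w$ which Axiom D implies.

Since $s_t$ is independent of the past and of the seeds, we always have $\psi^i_{0t}=\phi^i_0(s_t)$. Success and rationality can differ only once a price has been seen.

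## 3. AN EXAMPLE

Throughout the paper, $U$ is a fixed $C^\infty$ function on $\mathbb R_+$ with $U'$ positive and bounded, $U''<0$, and $U'(y)=10-y$ on $[0,9]$.

Let there be two traders, two commodities and two future states. Each trader has utility $U(y_1)+\sigma y_1+y_2$, three units of the first commodity, and a large amount of the numeraire. If the traders assign probabilities $\phi^1,\phi^2$ to $\sigma=1$, the price is $7+(\phi^1+\phi^2)/2$.

The signals are independent fair bits. The probability of $\sigma=1$ is $0.9$ if they differ and $0.1$ if they agree. This is a noisy form of the parity example in [5]. Neither signal is informative alone, so $f_a\equiv7.5$ and $\phi^i_a\equiv1/2$ at every stage. Jordan's traders duly learn to forecast $1/2$.

Now let $X_t(s^1)$ and $Y_t(s^2)$ be the errors in their initial frequency estimates. The first price is
$$p_{1t}=7.5+\tfrac12\big(X_t(s^1_t)+Y_t(s^2_t)\big).$$
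The differences $X_t(0)-X_t(1)$ and $Y_t(0)-Y_t(1)$, multiplied by $\sqrt t$, converge in law to independent nondegenerate normal variables. So in period $t$ there are four possible prices, separated by gaps of order $t^{-1/2}$. The tolerance $\varepsilon_t$ is much larger than these gaps, and (2) merges all four.

Over $t^{1/4}$ periods, however, each of the four prices moves by only $O(t^{-3/4})$. Suppose an observer looks back $t^{1/4}$ periods and uses the tolerance $t^{-2/3}$. With high probability he picks out exactly the periods with the current pair of signals. His forecast approaches $0.9$ or $0.1$, as appropriate. He predicts $\sigma_t$ correctly nine times in ten, from data that both traders have and regard as uninformative.

## 4. THE MAIN RESULT

**4.1. DEFINITIONS.** Let $\rho_t$ be the empirical distribution of $(s_\tau,\sigma_\tau)_{\tau<t}$. A scheme is *efficient* in an environment if, for each $i$,
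$$e^i_{0t}-\rho_t(\cdot\mid s^i_t)=o_P(t^{-1/2}).$$
A *tolerance* for it is a nonincreasing sequence $b_t\ge t^{-2/3}$, with $\sqrt t\,b_t\to0$, such that these differences are $o_P(b_t)$. Every efficient scheme has one: take $b_t=\max(t^{-2/3},r_tt^{-1/2})$ with $r_t\downarrow0$ sufficiently slowly. For sample frequencies, and for posterior means under Dirichlet priors, $b_t=t^{-2/3}$ serves in every environment.

Let $W_t=\{\tau:t-t^{1/4}\le\tau<t\}$. Define $\hat\phi_t$ as the frequency distribution of $\sigma_\tau$ over those $\tau\in W_t$ with $\|p_{1\tau}-p_{1t}\|<b_\tau$. This forecast uses only first stage prices and past future states.

For distributions $\rho$ near $\pi$, let
$$F_s(\rho)=w\big(s,(\rho(\cdot\mid s^i))_i\big),\qquad J(s)=\big(F_s(\pi),DF_s(\pi)\big).$$
The derivative is taken on the space of signed measures of total mass zero. Thus $J(s)$ records the equilibrium price $f_1(s)$ together with its sensitivity to the distribution $\pi$. An environment satisfying Axiom D is *separating* if $J$ is one-to-one.

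**4.2. PROPOSITION.** *Suppose that Axiom D holds and the scheme is efficient, with tolerance $b_t$. Then*
$$\hat\phi_t-\pi\big(\cdot\mid J(s)=J(s_t)\big)\to0\quad\text{in probability.}$$

*Proof.* All estimates below are uniform in $\tau\in W_t\cup\{t\}$, in the sense that the probabilities of the exceptional events tend to zero uniformly.

Since $w(s,\cdot)$ is locally Lipschitz, $p_{1\tau}=F_{s_\tau}(\rho_\tau)+o_P(b_\tau)$. Also
$$\|\rho_\tau-\rho_t\|=O(t^{-3/4})=o(b_\tau),\qquad \rho_t-\pi=O_P(t^{-1/2}),\qquad b_t\le b_\tau .$$
Taylor's theorem, whose remainder here is $O_P(1/t)$, gives
$$p_{1\tau}-p_{1t}=\big[F_{s_\tau}(\pi)-F_{s_t}(\pi)\big]+\big[DF_{s_\tau}(\pi)-DF_{s_t}(\pi)\big](\rho_t-\pi)+o_P(b_\tau).\tag{3}$$

If $J(s_\tau)=J(s_t)$, both brackets vanish. If the first bracket is nonzero, it is bounded away from zero and dominates the other terms.

There remain the finitely many pairs $s,s'$ with $F_s(\pi)=F_{s'}(\pi)$ and $DF_s(\pi)\ne DF_{s'}(\pi)$. Because $\pi$ has full support, $\sqrt t(\rho_t-\pi)$ converges in law to a nondegenerate normal vector on the measures of mass zero. For each such pair, the limit law of
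$$\sqrt t\,\big\|[DF_s(\pi)-DF_{s'}(\pi)](\rho_t-\pi)\big\|$$
therefore has no atom at zero. Since $\sqrt t\,b_\tau\to0$, the second term of (3) exceeds $2b_\tau$ in norm for all these pairs, with probability tending to one.

It follows that the events $\{\|p_{1\tau}-p_{1t}\|<b_\tau\}$ and $\{J(s_\tau)=J(s_t)\}$ differ with probability tending uniformly to zero. By Markov's inequality, the fraction of dates in $W_t$ at which they differ tends to zero in probability. The empirical distribution of $(s_\tau,\sigma_\tau)_{\tau\in W_t}$ tends to $\pi$ in probability, and each value of $J$ has positive probability. The assertion follows. ∎

**4.3. PROPOSITION.** *An environment satisfying Axiom D is separating if, for every informed trader $i$,*

(i) *$D^i_0(s)\ne0$ for all $s$; and*

(ii) *if $\#S^i=2$, then $D^i_0(s)$ is not a negative multiple of $D^i_0(s')$ for any $s,s'$ with $s^i\ne s'^i$.*

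*Proof.* Fix $r\in S$ and $\sigma\ge1$, and move probability from $(r,0)$ to $(r,\sigma)$. The derivative of $F_s$ in this direction is $\Gamma_s(r)\iota_\sigma$, where
$$\Gamma_s(r)=\sum_i\mathbf 1\{r^i=s^i\}\,D^i_0(s)/\pi(s^i).$$
Hence $J(s)=J(s')$ implies $\Gamma_s\equiv\Gamma_{s'}$. Suppose that this holds with $s^i\ne s'^i$.

If $\#S^i\ge3$, change $r^i$ from $s^i$ to a third signal. Then $\Gamma_s$ changes by $-D^i_0(s)/\pi(s^i)$ and $\Gamma_{s'}$ does not change, contradicting (i).

If $\#S^i=2$, change $r^i$ from $s^i$ to $s'^i$. This gives $-D^i_0(s)/\pi(s^i)=D^i_0(s')/\pi(s'^i)$, contradicting (ii). ∎

**4.4. COROLLARY.** *In a separating environment:*

(a) *Under any efficient scheme, $\psi^i_{at}-\phi^*(s_t)\to0$ in probability for every $i$ and every $a\ge1$.*

(b) *Under any efficient and successful scheme, in particular Jordan's, and for $a\ge1$, we have $e^i_{at}-\psi^i_{at}\to0$ in probability if and only if $\phi^i_a=\phi^*$.*

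(c) *The scheme that uses frequencies at stage $0$, and $\hat\phi_t$ with $b_t=t^{-2/3}$ at all later stages, is rational. If each $w(s,\cdot)$ is continuous at $(\phi^*(s),\dots,\phi^*(s))$, its second stage price approaches the full information price in probability.*

*Proof.* By Proposition 4.2 and boundedness, $\hat\phi_t-\phi^*(s_t)\to0$ in $L^1$. Since $\hat\phi_t$ is $\mathcal I^i_{at}$-measurable for $a\ge1$, (1) gives $\psi^i_{at}-\hat\phi_t\to0$ in $L^1$. This proves (a). Parts (b) and (c) follow from (a) and Remarks 2.4. ∎

**4.5. Remarks.** Proposition 4.3 places no condition on the information structure. It applies to the example of Section 3, where every $D^i_0(s)$ equals $1/2$. There the scheme in (c) leads to the full information prices $7.1$ and $7.9$.

Part (b) does not rest on an observer who knows the environment. A trader in Jordan's economy can compute $\hat\phi_t$ himself, and adopting it does not alter first stage prices. It lowers his limiting mean squared forecast error at stage $a$ by $\sum_\sigma E\,[\phi^*(s)(\sigma)-\phi^i_a(s)(\sigma)]^2$. Nor does he need exact prices, since recording errors of size $o(b_t)$ are absorbed in (3).

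## 5. THE POSSIBILITY OF CONCEALMENT

To be both successful and rational, a scheme must conceal, while traders are learning, the relevant information that the equilibrium conceals. Corollary 4.4 shows that efficient schemes fail to do so in separating environments. We now allow all schemes.

**5.1. PROPOSITION.**

(a) *Suppose that only one trader is informed and $\#\Sigma\ge M$. Then there is a scheme that is successful a.s. and rational in every responsive environment.*

(b) *Suppose that $\#\Sigma<M$. Then there is a signal space with two traders, one of them informed, on which no scheme is successful and rational in every responsive environment.*

(c) *For every $M\ge2$ and $\#\Sigma\ge2$, there is a signal space with three traders, two of them informed, on which no scheme is successful and rational in every responsive environment.*

*In (b) and (c), every scheme fails in almost every member of one fixed family of environments. These have $C^\infty$ quasi-linear utilities and a unique equilibrium for all expectations.*

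### 5.2. Proof of (a)

The informed trader will learn his own effect on prices. He will then use it to add noise that swamps all sampling errors and has asymptotically the same law in every state.

Let trader 1 be informed, so that $\phi^1_a=\phi^*$ for all $a$. The other traders use (2). Put $\delta_t=t^{-2/5}$ and $Q=[-1,1]^m$. Trader 1's seed supplies the following independent variables for each $t$:

- an indicator that makes $t$ a *trial* date with probability $1/t$, and an *ordinary* date otherwise;
- an index $k_t$, uniform on $\{1,\dots,K\}$;
- vectors $z_{0t},\dots,z_{L-1,t}$, uniform on $Q$.

For $a<L$ he sets
$$e^1_{at}=\rho_t(\cdot\mid s_t)+\begin{cases}t^{-3/8}\iota_{k_t}&\text{at a trial date,}\\ \delta_t\Lambda_{at}(s_t)z_{at}&\text{at an ordinary date.}\end{cases}$$
The added term is omitted if it would lead outside $\Phi$, and at stage $L$.

To define $\Lambda_{at}(s)$, form the $m\times K$ matrix $\hat D$ whose $k$th column is
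$$\tau^{3/8}(p_{a+1,\tau}-p_{a+1,\tau'}).$$
Here $\tau<t$ is the latest trial date with $s_\tau=s$ and $k_\tau=k$, and $\tau'<\tau$ is the latest ordinary date with $s_{\tau'}=s$. Let $\Lambda_{at}(s)=\hat D^{\top}(\hat D\hat D^{\top})^{-1}$ if this is defined and has norm at most $\log t$. Otherwise let $\Lambda_{at}(s)=0$.

*Step 1: Success.* This step is Jordan's argument. Put $\ell_t=[(\log\log t)/t]^{1/2}$. By the law of the iterated logarithm, $\rho_t-\pi=O(\ell_t)$ a.s., so trader 1's errors are $O(t^{-3/8})$.

We claim that the other traders' errors are $O(\ell_t)$ a.s. at every stage. This is clear at stage $0$. If it holds at all stages below $a$, then Axiom D gives
$$p_{a't}-f_{a'}(s_t)=O(t^{-3/8})=o(\varepsilon_t)\qquad(a'\le a).$$
So there is a random $T$ such that, for $T\le\tau<t$, condition (2) holds exactly when $f_{a'}(s_\tau)=f_{a'}(s_t)$ for all $a'\le a$. Dates before $T$ alter the frequency by $O(1/t)$. The claim follows at stage $a$.

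*Step 2: Calibration.* By the Borel–Cantelli lemmas, almost surely every pair $(s,k)$ is tried infinitely often, and $\tau'\ge\tau/2$ for large $\tau$. By Step 1,
$$p_{a+1,\tau}=f_{a+1}(s)+\tau^{-3/8}D^1_a(s)\iota_k+o(\tau^{-3/8}),$$
$$p_{a+1,\tau'}=f_{a+1}(s)+O(\tau^{-2/5}\log\tau).$$
Hence $\hat D\to D^1_a(s)$ a.s. This matrix has rank $m$, because $K\ge m$. So $\Lambda_{at}(s)$ converges a.s. to a right inverse of $D^1_a(s)$.

*Step 3: The law of prices.* Let $\mathcal G_t$ be generated by all draws and all of trader 1's random variables for dates before $t$, together with the trial indicator for date $t$. Condition on $\mathcal G_t$, on $s_t=s$, and on $p_{1t},\dots,p_{at}$. This fixes the other traders' stage $a$ estimates and leaves $z_{at}$ uniform.

At a sufficiently late ordinary date, $p_{a+1,t}=f_{a+1}(s)+\delta_tG(z_{at})$, where
$$G(z)=\delta_t^{-1}\Big[w\big(s,\ \rho_t(\cdot\mid s)+\delta_t\Lambda_{at}(s)z,\ (e^i_{at})_{i>1}\big)-f_{a+1}(s)\Big].$$
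Step 1 gives $G(0)=O(\ell_t/\delta_t)\to0$. Step 2 gives $DG\to I$ uniformly on $Q$. Both limits hold almost surely.

So $G$ is eventually one-to-one, its Jacobian determinant tends uniformly to one, and its image lies in $(1+o(1))Q$. The conditional law of $G(z_{at})$ therefore tends in total variation to the uniform law on $Q$. Trial dates have probability $1/t$, so the expected total variation distance tends to zero.

Now compare the actual joint law of $(\mathcal G_t,s_t,p_{1t},\dots,p_{Lt})$ with an *ideal* law. In the ideal law the first two components are unchanged and, given them, the prices $p_{at}$ are independent and uniform on the cubes $f_a(s_t)+\delta_tQ$. Replacing the conditional laws one stage at a time shows that the total variation distance $\eta_t$ between the two joint laws is at most the sum of the $L$ expected distances just considered. Thus $\eta_t\to0$.

*Step 4: Rationality.* For trader 1 we have $\psi^1_{at}=\phi^*(s_t)$, so Step 1 suffices. Let $i>1$. For large $t$, the cubes around distinct values of each $f_{a'}$ are disjoint. Define $\tilde\phi=\phi^i_a(s)$ if $p_{1t},\dots,p_{at}$ lie in the cubes belonging to $s$. If there is no such $s$, define $\tilde\phi$ arbitrarily.

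Under the ideal law, $\tilde\phi=\phi^i_a(s_t)$, and this is the conditional expectation of $\phi^*(s_t)$ given $\mathcal G_t$ and these prices. Every event $H\in\mathcal I^i_{at}$ is determined by $\mathcal G_t$ and these prices. Hence, under the actual law,
$$\big|E[\mathbf 1_H(\psi^i_{at}(\sigma)-\tilde\phi(\sigma))]\big|=\big|E[\mathbf 1_H(\phi^*(s_t)(\sigma)-\tilde\phi(\sigma))]\big|\le2\eta_t .$$
Taking $H=\{\psi^i_{at}(\sigma)>\tilde\phi(\sigma)\}$ and its complement gives $E|\psi^i_{at}(\sigma)-\tilde\phi(\sigma)|\le4\eta_t$. Also, $\tilde\phi=\phi^i_a(s_t)$ with probability at least $1-\eta_t$. Together with Step 1, this proves rationality. ∎

### 5.3. A Family of Environments

Both counterexamples have the following form. Write a bundle as $(y,y_M)$ with $y\in\mathbb R^m_+$. Let $C$ be the $m\times K$ matrix with ones on its main diagonal and zeros elsewhere. Each informed trader has expected utility
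$$u^i(y)+y\cdot C\phi^i+y_M .$$
Thus, for $1\le\sigma\le\min(m,K)$, state $\sigma$ raises his marginal utility of commodity $\sigma$ by one. The function $u^i$ is $C^\infty$, with bounded positive partial derivatives and negative definite Hessian.

Trader $N$ is uninformed, has three units of each of the first $m$ commodities, and has a state-independent utility. This utility depends on a parameter $\theta\in[0,1]^{\mathbb N}$, which carries product Lebesgue measure. Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals one near $0$ and vanishes outside $[-\frac12,\frac12]$. Put
$$g_\theta(x)=\gamma\sum_{k\ge1}\theta_k2^{-k^2}\chi(2^kx),\qquad\kappa=g_\theta(0).$$
Each $g_\theta$ is $C^\infty$, and $g_\theta'(0)=0$. Fix $\gamma>0$ so small that $|g_\theta'|\le\frac12$ and $\kappa\le\frac1{16}$ for all $\theta$. Trader $N$'s utility is $u^N(y)+y_M$, where
$$u^N(y)=\sum_{j=1}^mU(y_j)+\int_0^{y_1}\sum_{\bar y\in\{3,4,5\}}g_\theta(x-\bar y)\,dx .$$
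At $y_1=\bar y\in\{3,4,5\}$, his marginal utility of commodity 1 is $10-\bar y+\kappa$ and has slope $-1$.

Signals are uniformly distributed on $S$. We set $\pi(\sigma\mid s)=1/(4K)$ for $2\le\sigma\le K$. The probability of $\sigma=1$ will be specified below and is less than $\frac12$. The remainder goes to $\sigma=0$. The total endowment of commodity 1 always exceeds $5$. We write $\mu_0=\frac3{16}$ and $\mu_1=\frac5{16}$.

In any equilibrium, the price of a commodity is at most the marginal utility of a trader who holds it, so prices are uniformly bounded. We give every trader so much numeraire that he cannot exhaust it. The equilibrium conditions are then the Kuhn–Tucker conditions for maximizing total expected utility. Hence the allocation is unique, and each price equals the marginal utility of any holder. Both depend continuously on $\theta$ and on expectations.

At an interior equilibrium, $w$ is $C^\infty$. Writing $H^l$ for the Hessian of $u^l$, its derivative with respect to an informed trader's expectation is
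$$\Big(\sum_l(H^l)^{-1}\Big)^{-1}(H^i)^{-1}C ,$$
which has rank $\min(m,K)$. The equilibria $f_a(s)$ below are all interior, so the environments are responsive.

The following lemma says that the market cannot be steered exactly onto its equilibrium.

**5.4. LEMMA.** *Fix a scheme. For almost every $\theta$, with probability one, trader $N$'s market clearing holding of commodity 1 lies outside $\{3,4,5\}$ at every stage of every period.*

*Proof.* Fix the seeds and a finite sequence of draws, and list the successive markets in order. For a market $\nu$, an integer $k\ge1$ and $\bar y\in\{3,4,5\}$, let $\Theta$ be the Borel set of parameters for which

- the holding in market $\nu$ is $\bar y$; and
- the holding in every earlier market is at distance more than $2^{-k}$ from $\{3,4,5\}$.

Suppose that $\theta,\theta'\in\Theta$ differ at most in coordinate $k$. The two marginal utility functions agree at all the earlier holdings. By induction and uniqueness, the earlier markets have the same expectations and equilibria under $\theta$ and $\theta'$. So expectations in market $\nu$ also agree.

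In market $\nu$, both allocations maximize total expected utility subject to $y^N_1=\bar y$. The parameter enters this problem only through an additive constant, so the allocations coincide. Another trader holds commodity 1, so its price is the same under $\theta$ and $\theta'$. Trader $N$'s first order condition now gives $g_\theta(0)=g_{\theta'}(0)$, whence $\theta_k=\theta'_k$.

Thus $\Theta$ meets every line in direction $k$ at most once, and is null. If the holding ever lies in $\{3,4,5\}$, consideration of the first such market puts $\theta$ in one of these countably many sets. There are only countably many finite sequences of draws, and the law of the seeds does not depend on $\theta$. Fubini's theorem completes the proof. ∎

### 5.5. Proof of (b)

Here $1\le K<m$, so expectations do not enter the marginal utility of commodity $m$. Let $N=2$. Trader 1 observes $s\in\{0,1\}$, and $\pi(1\mid s)=\kappa+\mu_s$. His endowment $\omega(s)$ of the first $m$ commodities is
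$$\omega_1(s)=3+\mu_s,\qquad\omega_j(s)=3+\tfrac1{4K}\quad(2\le j\le K),\qquad\omega_j(s)=3\quad(j>K).$$
Let $\zeta$ be a $C^\infty$ function with compact support, equal to one near $\omega(1)$ and zero near $\omega(0)$. For a sufficiently small $\epsilon>0$, the function
$$u^1(y)=\sum_jU(y_j)+\epsilon\,\zeta(y)\,(y_1-\omega_1(1))\,(y_m-3)$$
has the properties required in 5.3.

With correct expectations, there is no trade and the price is $(7+\kappa,7,\dots,7)$ for both signals. Hence $\phi^2_a$ is the prior distribution at every stage, and it differs from both $\phi^*(0)$ and $\phi^*(1)$.

Take $\theta$ as in Lemma 5.4, and suppose that the scheme is successful. With probability tending to one, the first stage allocation is close to the endowments. The price $q_m$ of commodity $m$ then satisfies
$$q_m=10-y^2_m=10-y^1_m+\epsilon s_t\,(3-y^2_1),\qquad y^1_m+y^2_m=6 .$$
Therefore
$$q_m=7+\tfrac12\epsilon s_t\,(3-y^2_1).$$
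By the lemma, $y^2_1\ne3$. So, with probability tending to one, $s_t=0$ exactly when $q_m=7$. It follows that $\psi^2_{1t}-\phi^*(s_t)\to0$ in probability, whereas $e^2_{1t}$ tends to the prior. The scheme is not rational. ∎

### 5.6. Proof of (c)

The idea is that a trader knows his own error, and its effect on the price depends on the slope of the other trader's demand. Whichever trader has the larger error can therefore learn something about the other's signal.

*The environment.* Let $N=3$. The signals are $s^1=(A,\alpha)$ and $s^2=(B,\beta)$, where all four entries are bits. Call $(A,B)$ the *block* of $s$, and put $n=A+B$. Let
$$\pi(1\mid s)=\kappa+(1+\alpha+\beta)/8 .$$
Then $\phi^1_0(s)(1)=\kappa+\mu_\alpha$ and $\phi^2_0(s)(1)=\kappa+\mu_\beta$. The informed traders have $3+\mu_\alpha+3A$ and $3+\mu_\beta+3B$ units of commodity 1, respectively, and three units of commodities $2,\dots,m$.

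Both have $u^i(y)=V(y_1)+\sum_{j\ge2}U(y_j)$. Near each of the six points $3+n+\mu_\alpha$, the function $V'$ is affine, with value $7-n-\mu_\alpha$ at that point and slope $-1/k_{n\alpha}$, where
$$k_{0\alpha}=2-\alpha,\qquad k_{1\alpha}=k_{2\alpha}=1+\alpha .$$
The prescribed values are positive and strictly decreasing, so $V$ can be chosen to meet the requirements of 5.3.

Utilities are separable, so the market for commodity 1 can be treated by itself. With correct expectations, its price is $7-n+\kappa$, and the three holdings are $3+n+\mu_\alpha$, $3+n+\mu_\beta$ and $3+n$. The other prices do not depend on $s$. Each informed trader learns the block and nothing more. This tells him nothing about $\sigma$, so $\phi^i_a=\phi^i_0$ for $i=1,2$ and all $a$.

*Notation.* Take $\theta$ as in Lemma 5.4, and suppose that the scheme is successful and rational. We suppress the date $t$. Let $X_{A\alpha}$ be the error in the stage $0$ probability of $\sigma=1$ that trader 1 would use on receiving $(A,\alpha)$. Define $Y_{B\beta}$ likewise for trader 2. Trader 1 knows the whole vector $X$, trader 2 knows $Y$, and $(X,Y)$ is independent of $s_t$. Put
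$$R^1=\max|X_{A\alpha}|,\qquad R^2=\max|Y_{B\beta}|,\qquad R=\max(R^1,R^2).$$
Success implies $R\to0$ in probability. Lemma 5.4 implies $R>0$ a.s.

Let $7-n+\kappa+x_s$ be the first stage price of commodity 1 that would result from $s_t=s$. For small $R$, we have $x_s=O(R)$ and
$$k_{n\alpha}(X_{A\alpha}-x_s)+k_{n\beta}(Y_{B\beta}-x_s)=h(x_s).\tag{4}$$
Here $h$ is the fall in trader 3's demand. It is smooth, with $h(0)=0$ and $h'(0)=1$.

For each block define $\bar x_{AB}$, a function of $X$ alone, by
$$k_{n0}(X_{A0}-\bar x_{AB})=k_{n1}(X_{A1}-\bar x_{AB}).$$
Let $Z_s$ be the left side of (4) minus its right side, with $\bar x_{AB}$ in place of $x_s$. Then $Z_s$ does not depend on $\alpha$. The mean value theorem gives
$$x_s-\bar x_{AB}=\frac{Z_s}{k_{n\alpha}+k_{n\beta}+1+O(R)} .\tag{5}$$

*Step 1: Errors cannot cancel in every block.* We claim that there are constants $0<c_1<c_2$ such that, for small $R$,
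$$c_1R\le\max_s|x_s-\bar x_{AB}|\le c_2R .\tag{6}$$
The upper bound is immediate. For the lower bound, consider the sixteen linear equations
$$k_{n\alpha}(X_{A\alpha}-x_{AB})+k_{n\beta}(Y_{B\beta}-x_{AB})-x_{AB}=0$$
in $X$, $Y$ and four numbers $x_{AB}$. We show that they have only the zero solution.

Within a block, the first term must be a constant $d^1$ and the second a constant $d^2$, with $d^1+d^2=x$, where $x=x_{AB}$. If $n\ge1$, then
$$(X_{A0},X_{A1})=(x+d^1,\ x+\tfrac12d^1),\qquad(Y_{B0},Y_{B1})=(x+d^2,\ x+\tfrac12d^2).$$
Either pair determines $(x,d^1,d^2)$. So the blocks $(1,0)$, $(1,1)$ and $(0,1)$ share the same triple.

In block $(0,0)$, with triple $(\tilde x,\tilde d^1,\tilde d^2)$, the slopes are interchanged:
$$(X_{00},X_{01})=(\tilde x+\tfrac12\tilde d^1,\ \tilde x+\tilde d^1),$$
and likewise for $Y$. Comparing the two expressions gives $\tilde d^i=-d^i$ and $\tilde x=x+\frac32d^i$ for $i=1,2$. Hence $d^1=d^2=x/2$, and $-x=\tilde x=\frac74x$. So every unknown vanishes.

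The linear map defined by the left sides is therefore one-to-one, and its largest component is at least a constant times $R$. At $x_{AB}=\bar x_{AB}$ its components are $Z_s+O(R^2)$. Now (5) yields (6).

*Step 2: Trader 1 cannot learn $\beta$.* By (1),
$$\psi^1_{1t}(1)=\kappa+\big(1+\alpha_t+P(\beta_t=1\mid\mathcal I^1_{1t})\big)/8 .$$
Success and rationality thus imply $P(\beta_t=1\mid\mathcal I^1_{1t})\to\frac12$ in probability. Consequently $E[\Xi_t(2\beta_t-1)]\to0$ for all uniformly bounded $\mathcal I^1_{1t}$-measurable variables $\Xi_t$.

Let $\Psi(r)=r/(1+r)$. Put $r_s=|x_s-\bar x_{AB}|/R^1$, with $r_s=0$ if $R^1=0$. Fix $A,\alpha,B$ and $\lambda>0$, and let $x$ be the observed first stage price of commodity 1 minus $7-n+\kappa$. Take
$$\Xi_t=\mathbf 1\{s^1_t=(A,\alpha),\ |x|<\tfrac12,\ R^1>0\}\ \Psi\big(\lambda|x-\bar x_{AB}|/R^1\big).$$
With probability tending to one, when $s^1_t=(A,\alpha)$ the condition $|x|<\frac12$ holds exactly if $B_t=B$. Since $s_t$ is uniform and independent of $(X,Y)$, we obtain
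$$E\,\Psi\big(\lambda r_{(A,\alpha),(B,1)}\big)-E\,\Psi\big(\lambda r_{(A,\alpha),(B,0)}\big)\to0 .\tag{7}$$

*Step 3: Trader 1 cannot have the larger error.* Within a block, relabel the four numbers $r_s$ as $r_{kl}$, where $k=k_{n\alpha}$ and $l=k_{n\beta}$ range over $\{1,2\}$. Since $Z_s$ does not depend on $\alpha$, (5) gives
$$r_{11}=\big(\tfrac43+O(R)\big)r_{21},\qquad r_{12}=\big(\tfrac54+O(R)\big)r_{22}.\tag{8}$$
Take $\lambda=1.3$, which lies strictly between $\frac54$ and $\frac43$, and define
$$\Delta_{AB}=\big[\Psi(r_{11})-\Psi(\lambda r_{21})\big]+\big[\Psi(\lambda r_{22})-\Psi(r_{12})\big].$$
Pair the first term with the fourth and the second with the third. Then (7) shows that $E\Delta_{AB}\to0$.

On the other hand, (8) shows that both brackets are nonnegative when $R$ is small. If in addition $R^1\ge R^2$, then $R^1=R>0$, and by (6) some $r_s$ lies in $[c_1,c_2]$. By (8), the bracket containing that $r_s$ is at least a constant $c_3>0$. Since the $\Delta_{AB}$ are bounded and $R\to0$ in probability,
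$$c_3\,P(R^1\ge R^2)\le\sum_{A,B}E\Delta_{AB}+o(1)\to0 .$$

The environment is symmetric in the two informed traders, so also $P(R^2\ge R^1)\to0$. These two probabilities sum to at least one, a contradiction. ∎

**5.7. Remarks.** The scheme in (a) uses only private randomization, while (b) and (c) allow arbitrarily correlated seeds. The negative results also persist if each trader's procedure may depend on his own utility function. The informed traders' utilities do not vary with $\theta$, and trader $N$'s expectations do not affect prices, so Lemma 5.4 is unchanged.

The scheme in (a) is not efficient. By Corollary 4.4(b), this cannot be avoided in a separating environment with $\phi^i_1\ne\phi^*$ for some $i$.

## 6. CONCLUDING REMARKS

Jordan [9, Section 6] observed that his scheme relies on all traders adhering to it. Corollary 4.4 supplies a reason not to adhere. In a separating environment whose equilibrium withholds relevant information, a trader can recover that information from the sampling errors of the others. If everyone does so, the outcome is rational and, given continuity of $w$, approaches the full information equilibrium. Proposition 5.1 shows that partial revelation can be protected by deliberate noise when one trader is informed and $\#\Sigma\ge M$, and that no such guarantee is available once either condition is dropped.

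Several questions remain. Proposition 4.2 gives convergence in probability only, and it would be of interest to know when the convergence is almost sure. Proposition 5.1(c) uses four signals for each informed trader, and we do not know whether two would suffice. We have not extended the counterexamples to utilities that are strictly concave in the numeraire. Finally, our traders take prices as given, and we have not asked when an informed trader would wish to use the scheme of Section 5.2.
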